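# Sharp Growth Conditions on a Nonlinear Robin Boundary Law for ISS of Higher Dimensional Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semilinear parabolic equations with variable coefficients, dissipative reaction terms and the boundary condition $\partial_\nu u+\psi(u)=d$, where $\psi$ is increasing. We ask how fast $\psi$ must grow for input-to-state stability (ISS) in $L^r(\Omega)$, $1<r<\infty$, when $d$ is measured in $L^p(0,T;L^q(\partial\Omega))$. In every dimension and for all $p,q\in[1,\infty]$, either no growth is needed or ISS is equivalent to one explicit condition on $\psi$. Necessity assumes a subcritical in-domain nonlinearity, and on the line $p=2q$ sufficiency assumes a mild additional monotonicity. For power laws, the closure of the set of admissible $(1/p,1/q)$ is the convex hull of the Neumann and Dirichlet scaling regions, intersected with the unit square. For $L^2$ states and $L^1$ disturbances, the Stefan–Boltzmann law is exactly critical.

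## 1 Introduction

An ISS estimate for a boundary disturbance is stronger when the disturbance is measured in a weaker norm, since it then controls short and localized bursts of large amplitude. We refer to [1] for the general theory. The work closest to this paper includes:

(i) monotonicity and maximum principle arguments [2, 3] and generalized Lyapunov functionals [4], which measure the disturbance in the supremum norm;

(ii) approximations of Lyapunov functionals [5], which give estimates in $L^1$ and Orlicz norms under nonlinear Robin conditions;

(iii) admissibility methods for linear boundary conditions [6, 7, 8], which lead, for the heat equation in $L^2$, to the critical time exponents $4/3$ for Neumann inputs and $4$ for Dirichlet inputs;

(iv) the theory of boundary absorption with integrable or measure data, developed for the heat equation in [9] and for elliptic equations in [10, 11].

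In [3], Zheng and Zhu treat nonlinear Robin, Neumann and Dirichlet conditions built from one increasing function $\psi$. Their Dirichlet gain contains $\psi^{-1}$, while their Robin gain does not depend on $\psi$. A Robin gain containing $\psi^{-1}$ appears in [4], again for the supremum norm. However, the condition $\partial_\nu u+\psi(u)=d$ resembles a Neumann condition when the flux dominates and a Dirichlet condition when the absorption dominates. This suggests that the growth of $\psi$ also decides *which norms of $d$ admit a gain at all*. The results in (i)–(iii) do not determine this dependence, and those in (iv) concern solvability, singularities and stationary regularity.

The aim of this paper is to find the required growth. For instance, if $1\le p<4/3$ and the in-domain nonlinearity is subcritical, we prove that ISS in $L^2$ with respect to $L^p(0,T;L^q(\partial\Omega))$ holds if and only if
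$$\int_{|s|>1}\frac{|s|^3}{|\psi(s)|^p}\,ds<\infty,$$
whatever $q$ and the dimension are. No linear law has this property. For the Stefan–Boltzmann law $\psi(u)=|u|^3u$, the usual energy estimate reaches $p=q=5/4$, whereas the exact range is $p>1$, $q\ge1$.

The proof has three steps. We first replace $\psi$ by a convex minorant, so that the response is subadditive and the disturbance can be split into dyadic time intervals. We then estimate each piece using both the flux and the absorption. Finally, we add the pieces, which concentrate at different distances from the boundary. Necessity follows from subsolutions supported in balls that move across the boundary. Testing with powers of the absorption term is a classical device going back to Brezis and Strauss [12]. Apart from standard facts on weak solutions, the only external result used is the Gaussian bound of Daners [13].

Section 2 states the results and Section 3 contains the auxiliary estimates. Sufficiency and necessity are proved in Sections 4 and 5. Examples and concluding remarks follow in Sections 6 and 7.

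***Notations:*** $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain with smooth boundary and outer unit normal $\nu$, and $Q_T=\Omega\times(0,T)$. We fix $\delta\in C^2(\overline\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$. The norms of $L^r(\Omega)$ and $L^p(0,T;L^q(\partial\Omega))$ are $\|\cdot\|_r$ and $\|\cdot\|_{p,q}$. Sequence spaces are written $l^p$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

## 2 Problem Setting and Main Result

Let $L_t[u]=u_t-\operatorname{div}(a\nabla u)+\mathbf b\cdot\nabla u+cu$. We study
$$
\begin{aligned}
L_t[u]+h(x,t,u)&=f &&\text{in }\Omega\times(0,\infty),\\
\partial_\nu u+\psi(u)&=d &&\text{on }\partial\Omega\times(0,\infty),\\
u(\cdot,0)&=\phi &&\text{in }\Omega.
\end{aligned}\tag{1}
$$
The coefficients are $C^2$ on $\overline\Omega\times[0,\infty)$ and satisfy
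$$0<\underline a\le a\le\overline a,\qquad |\nabla a|\le\overline a,\qquad |\mathbf b|+|\operatorname{div}\mathbf b|\le\overline b,\qquad c\ge\underline c>0.$$
The function $h\in C^1(\overline\Omega\times[0,\infty)\times\mathbb R)$ is nondecreasing in $u$, with $h(x,t,0)=0$. The function $\psi$ is locally Lipschitz and strictly increasing, with $\psi(0)=0$. Put
$$\psi_*(s)=\min\{\psi(s),-\psi(-s)\},\qquad s\ge0.$$

The data $\phi,f,d$ are measurable and bounded on bounded time intervals. Solutions are bounded weak solutions, with $u\in L^2(0,T;H^1)$ and $u_t\in L^2(0,T;(H^1)')$ for every $T$. Classical solutions are included. The comparison principle holds, by testing with the positive part of a difference and applying Gronwall's inequality. Existence follows by truncating $h$ and $\psi$, since the linear Neumann solution with data $|\phi|,|f|,|d|$ gives an a priori bound. Both facts remain true for nondecreasing $\psi$.

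**Definition 1.** System (1) is *$(p,q)$-ISS in $L^r$* if there are $\beta\in\mathcal{KL}$ and $\gamma_0,\gamma_1\in\mathcal K$ such that, for all data and all $T>0$,
$$\|u(\cdot,T)\|_r\le\beta(\|\phi\|_r,T)+\gamma_0(\|d\|_{p,q})+\gamma_1(\|f\|_{L^\infty(Q_T)}).$$

Throughout, $1<r<\infty$ and $p,q\in[1,\infty]$. Set
$$p_0=\frac{2r}{r+1},\qquad \kappa=\frac2p+\frac{n-1}q,\qquad \theta=1+\frac1q-\frac2p.$$
Let $\mathcal N$ be the set of pairs $(p,q)$ with $p\ge p_0$ such that either $\kappa<1+n/r$, or $\kappa=1+n/r$ and $p\le r$. For $(p,q)\notin\mathcal N$, define $m,\sigma,\lambda$ as follows.

| Case | Range | $m$ | $1/\sigma$ | $\lambda$ |
|---|---|---|---|---|
| A | $p<p_0$ | $2r/p$ | $1/p$ | $1/m$ |
| B | $p_0\le p\le 2q$ | $1+(r/q-1)/\theta$ | $(1/q-1/p)_+/\theta$ | $q/r$ |
| C | $p>2q$ | $r\kappa/n$ | $\kappa/n-1/p$ | $1/m$ |

A pair with $p\ge p_0$ belongs to $\mathcal N$ if $n=1$ or $q\ge r$. Hence in cases B and C we have $n\ge2$, $q<r$, $\kappa\ge1+n/r$ and $\theta\ge1/q-1/r>0$. The expression for $m$ in B minus that in C equals $\frac{r(1-\theta)}{n\theta}(\kappa-1-\frac nr)$. Therefore, in these two cases,
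$$m=\max\Big\{1+\frac{r/q-1}{\theta},\ \frac{r\kappa}{n}\Big\}\in\Big[1+\frac rn,\ 1+r\Big],\tag{2}$$
and the formulas of B and C agree when $p=2q$. In case A we have $m>1+r$. In all cases $1\le\sigma\le\infty$.

The growth condition is
$$w(s):=\frac{s^m}{\psi_*(s)}\ \in\ L^\sigma\Big([1,\infty),\frac{ds}s\Big).\tag{3}$$

**Theorem 1.** *Consider the estimate*
$$\|u(\cdot,T)\|_r\le Ce^{-\underline cT}\|\phi\|_r+C\|d\|_{p,q}^{\lambda}+\frac{|\Omega|^{1/r}}{\underline c}\|f\|_{L^\infty(Q_T)},\tag{4}$$
*with $C$ independent of $T$, of $h$ and of the data.*

*(i) If $(p,q)\in\mathcal N$, then (4) holds with $\lambda=1$ for every $\psi$.*

*(ii) Let $(p,q)\notin\mathcal N$ and assume (3). If $p=2q$, assume also that $w$ lies between two positive multiples of a monotone function on $[1,\infty)$. Then (4) holds with $\lambda$ as in the table.*

*(iii) Let $(p,q)\notin\mathcal N$ and suppose that (3) fails. Assume that*
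$$|h(x,t,s)|\le C_h(|s|+|s|^{k_0})\quad\text{for some }1\le k_0<1+2r/n.\tag{5}$$
*Then, for every $T>0$, there are $d_k\in C_c^\infty(\partial\Omega\times(0,T))$ such that the solutions with $\phi=f=0$ satisfy*
$$\|d_k\|_{p,q}\to0,\qquad\|u_k(\cdot,T)\|_r\to\infty.$$
*In particular, (1) is not $(p,q)$-ISS in $L^r$.*

For power laws the theorem has a geometric form. In the closed positive quadrant with coordinates $(1/p,1/q)$, let
$$P_N=\Big\{\frac2p\le1+\frac1r,\ \kappa\le1+\frac nr\Big\},\qquad P_D=\Big\{\frac2p\le\frac kr,\ \kappa\le\frac{kn}r\Big\}.$$
These are the regions that parabolic scaling assigns to the conditions $\partial_\nu u=d$ and $|u|^{k-1}u=d$, respectively.

**Corollary 2.** *Assume (5), and let $C^{-1}s^k\le\psi_*(s)\le Cs^k$ for $s\ge1$, where $k>0$. Then (1) is $(p,q)$-ISS in $L^r$ for $(p,q)\in\mathcal N$. Outside $\mathcal N$, it is so if and only if*
$$k>m,\qquad\text{or}\qquad k=m\ \text{ and }\ p_0\le p\le q.$$
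*The closure of the set of points $(1/p,1/q)$ for which ISS holds is $[0,1]^2\cap\operatorname{conv}(P_N\cup P_D)$.*

**Remark 1.** (i) Part (i) of Theorem 1 is a linear result of the type studied in [6, 7, 8]. We prove it because we need it, endpoints included, for time-dependent coefficients. The contribution of this paper is parts (ii) and (iii).

(ii) If $1+r/n<k<1+r$, the convex hull is strictly larger than $P_N\cup P_D$. The nonlinear Robin condition then admits exponents that lie in neither region.

(iii) The smallness condition on $\overline b$ imposed in [3] is not needed.

## 3 Estimates for Parabolic PDEs with a Convex Boundary Law

### 3.1 Comparison and splitting

Let $U(t,s)$ be the evolution operator of $L_t$ with the homogeneous Neumann condition, and let $G_\tau$ be the Gaussian of Theorem 7 in the appendix. By comparison, $U(t,s)1\le e^{-\underline c(t-s)}$. Theorem 7 bounds $U(t,s)$ on $L^r$ for $t-s\le1$, and bounds $U(s+1,s)$ from $L^r$ to $L^\infty$. Thus
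$$\|U(t,s)\|_{L^r\to L^r}\le Ce^{-\underline c(t-s)}.\tag{6}$$

Let $\Psi:\mathbb R\to[0,\infty)$ be convex and vanish on $(-\infty,0]$. For bounded $g\ge0$, denote by $V[g]$ the solution of
$$L_t[v]=0,\qquad\partial_\nu v+\Psi(v)=g,\qquad v(\cdot,0)=0.$$
We write $V_0[g]$ when $\Psi=0$. For $t<0$ we extend $g$ and $V[g]$ by zero, and the coefficients by their values at $t=0$.

**Lemma 3.** *The map $V$ is order preserving, and*
$$0\le V[g]\le V_0[g],\qquad V[g_1+g_2]\le V[g_1]+V[g_2].$$
*If $g=0$ after time $s$, then $V[g](t)\le U(t,s)V[g](s)$ for $t\geq s$. If $\Psi\le\psi_*$ on $[0,\infty)$, the solution of (1) satisfies*
$$|u(T)|\le U(T,0)|\phi|+\underline c^{-1}\|f\|_{L^\infty(Q_T)}+V[|d|](T).\tag{7}$$

**Proof.** Convexity gives $\Psi(y_1+y_2)\ge\Psi(y_1)+\Psi(y_2)$ for $y_1,y_2\ge0$. Hence $V[g_1]+V[g_2]$ is a supersolution for the input $g_1+g_2$. Similarly, the nonnegative function
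$$U(t,0)|\phi|+\underline c^{-1}\|f\|_{L^\infty(Q_T)}+V[|d|](t)$$
is a supersolution of (1) on $Q_T$, and its negative is a subsolution. All the assertions now follow by comparison. ∎

Since $\partial\Omega$ is smooth, for $\tau,\ell\in(0,1]$, $s>0$ and every ball $B$ of radius $\ell$,
$$\int_{\partial\Omega}G_\tau(x-y)\,dS_y\le\frac C{\sqrt\tau},\qquad|\{\delta<s\}|\le Cs,\qquad\int_{\Omega\cap B}\Big(\frac\ell\delta\Big)^{1/2}dx\le C\ell^n.\tag{8}$$
As explained in the appendix, if $g=0$ before time $t_0$ and $t_0<t\le t_0+1$, then
$$V_0[g](x,t)\le C\int_{t_0}^t\int_{\partial\Omega}G_{t-s}(x-y)g(y,s)\,dS_y\,ds.\tag{9}$$

### 3.2 A convex minorant

Put $w_j=w(2^j)$. Since $\psi_*$ is increasing, $2^{-m}w_{j+1}\le w\le2^mw_j$ on $[2^j,2^{j+1}]$. So (3) is equivalent to $(w_j)_{j\ge0}\in l^\sigma$.

**Lemma 4.** *Assume (3). There is a function $\Psi$ as above, with $\Psi\le\psi_*$ on $[0,\infty)$, such that the sequence*
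$$\omega_j:=\sup_{2^j\le y<2^{j+1}}\frac{y^m}{\Psi(y)+y},\qquad j\in\mathbb Z,$$
*belongs to $l^\sigma(\mathbb Z)$. If $\sigma<\infty$ and $w$ is comparable to a monotone function, then also $(\sup_{k\ge j}\omega_k)_{j\ge1}\in l^\sigma$.*

**Proof.** For $y\ge0$ take
$$\Psi(y)=\int_0^y\inf_{z\ge s}\frac{\psi_*(z)}z\,ds.$$
The integrand is nondecreasing and is at most $\psi_*(y)/y$. Hence $\Psi$ is convex and $\Psi\le\psi_*$. For $j\le0$ we have $\omega_j\le C2^{j(m-1)}$. For $j\ge1$, the inequality $\Psi(y)\ge\frac y2\inf_{z\ge y/2}\psi_*(z)/z$ gives
$$\omega_j\le C\sum_{k\ge j-1}2^{-(k-j)(m-1)}w_k.$$
As $m>1$, Young's convolution inequality proves the first assertion.

In the second assertion, (3) forces the monotone function to be nonincreasing. The same bound then gives $\sup_{k\ge j}\omega_k\le Cw_{j-1}$. ∎

### 3.3 A weighted estimate on one time scale

Let $\varrho(s)=s^{-1/2}e^s$ for $s>0$. Note that $\varrho\ge1$.

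**Proposition 5.** *Let $0<\ell\le1/2$ and $q<\infty$, and assume that $q\le p$ or $\Psi=0$. Let $g\ge0$ be bounded and vanish for $t\notin(T-4\ell^2,T-\ell^2]$. Set*
$$D=\|g\|_{p,q},\qquad v=V[g],\qquad Z=\Psi(v(\cdot,T))+v(\cdot,T)/\ell.$$
*Then, with $C$ independent of $\ell,T,g$,*
$$\int_\Omega Z^q\varrho(\delta/\ell)\,dx\le CD^q\ell^{1-2q/p},\qquad\|Z\|_\infty\le CD\ell^{-\kappa}.\tag{10}$$

**Proof.** It suffices to find a nonnegative measure $\pi$ on $\overline\Omega$ with
$$Z(x)^q\le C\int G_{4\ell^2}(x-y)\,d\pi(y),\qquad\int e^{\delta/\ell}\,d\pi\le CD^q\ell^{1-2q/p}.\tag{11}$$
Indeed, the second bound in (10) then follows from $1-2q/p-n=-q\kappa$. For the first, use $\delta(x)\le\delta(y)+C|x-y|$, cover $\Omega$ by a lattice of balls of radius $\ell$, and apply (8). This gives
$$\int_\Omega G_{4\ell^2}(x-y)\varrho(\delta(x)/\ell)\,dx\le Ce^{\delta(y)/\ell}.$$

Suppose first that $\Psi=0$. The function $\bar g=\int g\,dt$ satisfies $\|\bar g\|_{L^q(\partial\Omega)}\le C\ell^{2-2/p}D$. By (8), (9) and Hölder's inequality, (11) holds with $d\pi=\ell^{1-2q}\bar g^q\,dS$.

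Now let $q\le p$. Put $t_0=T-4\ell^2$, $\Sigma=\partial\Omega\times(t_0,T)$ and $F(y)=(\Psi(y)+y/\ell)^q$. On $[0,\infty)$ the function $F$ is convex and increasing, with $F(0)=0$.

*Step 1: boundary values.* By (8), the kernel in (9) has integral at most $C\ell$ over $\Sigma$ in either pair of variables. Schur's test gives
$$\|v\|_{L^q(\Sigma)}\le C\ell\|g\|_{L^q(\Sigma)}.$$

Next let $P'=\Psi\,(\Psi+\varepsilon)^{q-2}$ and $P(0)=0$. Then $P'$ is locally Lipschitz and nondecreasing, and $0\le P(y)\le yP'(y)$ for $y\geq0$. Test the equation with $P'(v)$ and integrate the drift term by parts:
$$\frac d{dt}\int_\Omega P(v)+\underline a\int_{\partial\Omega}\Psi(v)P'(v)\le\overline b\int_\Omega P(v)+\int_{\partial\Omega}(\overline ag+\overline bv)P'(v).$$
Multiply by $e^{-\overline b(t-t_0)}$, integrate in time, and let $\varepsilon\to0$. Hölder's inequality gives $\|\Psi(v)\|_{L^q(\Sigma)}\le C\|g+v\|_{L^q(\Sigma)}$. Since $q\le p$, we obtain
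$$\int_\Sigma F(v)\le C\int_\Sigma g^q\le CD^q\ell^{2-2q/p}.\tag{12}$$

*Step 2: interior values.* Let
$$\zeta=e^{-K(t-t_0)/\ell^2}\chi(\delta/\ell),\qquad\chi(s)=e^s-e^{-ks}.$$
Then $\zeta\ge0$ and $\zeta=0$ on $\Sigma$. Write $L^*\zeta=-\zeta_t-\operatorname{div}(a\nabla\zeta)-\operatorname{div}(\mathbf b\zeta)$ and $s=\delta/\ell$. Differentiation gives
$$\ell^2e^{K(t-t_0)/\ell^2}L^*\zeta\ge K\chi(s)+(\underline a|\nabla\delta|^2k^2-C_1k)e^{-ks}-C_1e^s,$$
where $C_1$ is independent of $k,K,\ell$. For large $k$, we have $|\nabla\delta|=1$ where $s\le1/k$, and the right side is at least $e^s$ there. Fix such a $k$. For $s\ge1/k$ we have $\chi\ge e^s/2$, so the same lower bound holds with $K=2(C_1k+C_1+1)$. Thus
$$L^*\zeta\ge e^{-4K}\ell^{-2}e^{\delta/\ell}.$$

Test the equation with $F'(v)\zeta$. We may discard the nonnegative terms $aF''(v)|\nabla v|^2\zeta$ and $cvF'(v)\zeta$, as well as the term at time $T$. Integration by parts leaves
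$$\int_{t_0}^T\!\!\int_\Omega F(v)L^*\zeta\le\int_\Sigma aF(v)|\partial_\nu\zeta|\le\frac C\ell\int_\Sigma F(v).$$
This computation is first made for smooth convex nondecreasing approximations of $F$ vanishing at $0$. Its conclusion contains no derivative of $F$, so it passes to the limit. By (12), there is a time $t_*\in(T-\ell^2,T-\ell^2/2)$ with
$$\int_\Omega F(v(\cdot,t_*))e^{\delta/\ell}\,dx\le CD^q\ell^{1-2q/p}.$$

*Step 3: the final time.* Lemma 3 gives $v(T)\le U(T,t_*)v(t_*)$. Since $U(T,t_*)1\le1$ and $F(0)=0$, Jensen's inequality gives
$$Z^q=F(v(T))\le U(T,t_*)F(v(t_*)).$$
By Theorem 7, (11) holds with $d\pi=F(v(y,t_*))\,dy$. ∎

## 4 ISS Estimates under the Growth Condition

**Proof of Theorem 1(i) and (ii).** Take $\Psi=0$ in part (i), and take $\Psi$ from Lemma 4 in part (ii). We proceed in five steps.

*Step 1: reduction to a dyadic sum.* It suffices to prove, uniformly in $T$, that
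$$\|V[g](T)\|_r\le C\|g\|_{p,q}^\lambda\tag{13}$$
for bounded $g\ge0$, $g\neq0$, vanishing before $T-1$. Indeed, splitting $|d|$ into the intervals $(T-k-1,T-k]$ and using Lemma 3 and (6), we then get
$$\|V[|d|](T)\|_r\le C\sum_{k\ge0}e^{-\underline ck}\|d\|_{p,q}^\lambda.$$
Estimate (4) follows from (6) and (7).

For $i\ge1$, let $\ell_i=2^{-i}$ and $I_i=(T-4\ell_i^2,T-\ell_i^2]$. Put
$$v_i=V[g1_{I_i}](T),\qquad D_i=\|g1_{I_i}\|_{p,q},\qquad\varrho_i=\varrho(\delta/\ell_i),$$
so that $\|(D_i)\|_{l^p}=\|g\|_{p,q}$. By (8) and (9), the response to $g1_{(T-\ell_i^2,T]}$ is at most $C\ell_i\sup g$, which tends to zero. Subadditivity therefore gives $V[g](T)\le\sum_iv_i$.

For every $\eta>0$, the sum $\sum_i\varrho_i^{-\eta}$ is bounded on $\Omega$. Hölder's inequality in $i$ yields
$$\|V[g](T)\|_r^r\le C\sum_iX_i,\qquad X_i:=\int_\Omega v_i^r\varrho_i^{1/8}\,dx.\tag{14}$$

*Step 2: the region $\mathcal N$.* Since $(p,r)\in\mathcal N$ and $\partial\Omega$ has finite measure, we may assume $q\le r$. Proposition 5 with $\Psi=0$ gives
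$$X_i\le\|v_i\|_\infty^{r-q}\int_\Omega v_i^q\varrho_i\le CD_i^r\ell_i^{\,r+n-r\kappa}.$$
If the exponent of $\ell_i$ is positive, sum the geometric series. If it is zero, then $p\le r$ and $l^p\subset l^r$. This proves part (i).

*Step 3: case B with $q\le p\le2q$.* Here $r/q=1+(m-1)\theta$ and $1/q-2/p=\theta-1$. For $2^j\le y<2^{j+1}$,
$$\Psi(y)+y/\ell_i\ge\max\{y/\ell_i,\ y^m/\omega_j\}.$$
Put $t_{ij}=2^{j(m-1)-i}$. By (10),
$$X_i\le CD_i^q\Big(\sup_{y>0}\frac{\ell_i^{\theta-1}y^{r/q}}{\Psi(y)+y/\ell_i}\Big)^q\le CD_i^qS_i^q,\qquad S_i:=\sup_{j\in\mathbb Z}\min\{t_{ij}^\theta,\ \omega_jt_{ij}^{\theta-1}\}.$$
We claim that $(S_i)\in l^{\sigma/\theta}$.

- If $p=q$, then $\sigma=\infty$ and $S_i\le\sup_j\omega_j^\theta$.
- If $q<p<2q$, then $0<\theta<1$. For fixed $j$, the minimum is at most $\omega_j^\theta$ and decays geometrically in $i$ on both sides of $t_{ij}=\omega_j$. Hence $\sum_iS_i^{\sigma/\theta}\le C\sum_j\omega_j^\sigma$.
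- If $p=2q$, then $\theta=1$ and $S_i\le2^{-i/2}+\sup_{j\ge i/(2m-2)}\omega_j$. The second assertion of Lemma 4 applies.

Since $1/q=1/p+\theta/\sigma$, Hölder's inequality gives $\sum_iX_i\le C\|g\|_{p,q}^q$. This proves (13).

*Step 4: case B with $p<q$.* Now $(\omega_j)$ is bounded. Let $q_0=r$ and $p_1=q_1=(m+r-1)/m\in(1,r)$. The pairs $(p_0,q_0)$, $(p,q)$ and $(p_1,q_1)$ all satisfy
$$\frac rq=1+(m-1)\Big(1+\frac1q-\frac2p\Big).$$
Along this line, $1/p-1/q$ is an affine function of $1/q$, positive at $1/r$ and zero at $1/q_1$. Since $p<q<r$, there is $\vartheta\in(0,1)$ with
$$\Big(\frac1p,\frac1q\Big)=(1-\vartheta)\Big(\frac1{p_0},\frac1{q_0}\Big)+\vartheta\Big(\frac1{p_1},\frac1{q_1}\Big).$$
For bounded inputs $\tilde g\geq0$ vanishing before $T-1$, we have
$$\|V[\tilde g](T)\|_r\le C\|\tilde g\|_{p_k,q_k}^{q_k/r},\qquad k=0,1.$$
For $k=0$ this follows from Step 2 and $V\le V_0$. For $k=1$ it follows from the case $p=q$ of Step 3, which used only the equation of the line, $0<\theta<1$ and the boundedness of $(\omega_j)$.

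Put $s=\|g\|_{p,q}$ and $N(t)=\|g(\cdot,t)\|_{L^q(\partial\Omega)}$. Define
$$g_k=s^{q/q_k}(g/N)^{q/q_k}(N/s)^{p/p_k},\qquad k=0,1,$$
with $g_k=0$ where $N=0$. Then $\|g_k\|_{p_k,q_k}=s^{q/q_k}$ and $g=g_0^{1-\vartheta}g_1^\vartheta$. Thus $g\le\min\{g,g_0\}+\min\{g,g_1\}$, and Lemma 3 gives $\|V[g](T)\|_r\le Cs^{q/r}$.

*Step 5: cases A and C.* In case A it suffices to take $q=1$, and we set $(n',\kappa')=(1,2/p)$. In case C we set $(n',\kappa')=(n,\kappa)$. In both cases $q\le p$ and
$$\frac mr=\frac{\kappa'}{n'}=\frac1p+\frac1\sigma,\qquad q\kappa'+1-\frac{2q}p=n'.$$
Let $\eta=\frac12\min\{1,\kappa'\}$, and introduce the majorants
$$\bar\omega_j=\sum_k2^{-\eta|j-k|}\omega_k,\qquad\bar D_i=\sum_k2^{-\eta|i-k|}D_k.$$
They satisfy $\|\bar\omega\|_{l^\sigma}\le C$ and $\|\bar D\|_{l^p}\le C\|g\|_{p,q}$. Each of the sequences
$$A_j=2^{jm}/\bar\omega_j,\qquad B_i=2^{i\kappa'}\bar D_i$$
grows by a factor of at least $2^\eta$ at every step.

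On $E_{ij}=\{2^j\le v_i<2^{j+1}\}$ we have $\Psi(v_i)+v_i/\ell_i\ge A_j$. From (10) and the definitions,
$$\int_{E_{ij}}\varrho_i\le C\ell_i^{n'}\Big(\frac{B_i}{A_j}\Big)^q,\qquad2^{jr}\ell_i^{n'}=(\bar\omega_j\bar D_i)^{r/m}\Big(\frac{A_j}{B_i}\Big)^{r/m}.\tag{15}$$

In case C we have $r/m>q$, and the second bound in (10) shows that $E_{ij}$ is null unless $A_j\le CB_i$.

In case A we have $r/m=p/2\in[1/2,1)$. When $A_j\ge B_i$, we use (15) directly. When $A_j<B_i$, we replace its first bound by
$$\int_{E_{ij}}\varrho_i^{1/8}\le\Big(\int_{E_{ij}}\varrho_i\Big)^{1/4}\Big(\int_\Omega\varrho_i^{-1/6}\Big)^{3/4}\le C\ell_i\Big(\frac{B_i}{A_j}\Big)^{1/4},$$
where $\int_\Omega\varrho_i^{-1/6}\le C\ell_i$ by (8).

In either case there is $\varepsilon>0$ such that
$$X_i\le C\sum_j(\bar\omega_j\bar D_i)^{r/m}K_{ij},\qquad K_{ij}=\min\{A_j/B_i,\ B_i/A_j\}^\varepsilon.$$
The row and column sums of $(K_{ij})$ are uniformly bounded, because both sequences grow geometrically. Hölder's inequality with the weights $K_{ij}$ and the conjugate exponents $m\sigma/r$ and $mp/r$ gives
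$$\sum_iX_i\le C\big(\|\bar\omega\|_{l^\sigma}\|\bar D\|_{l^p}\big)^{r/m}.$$
By (14), this proves (13) with $\lambda=1/m$. ∎

## 5 Necessity of the Growth Condition

In this section $T>0$ is fixed, $\phi=f=0$, and (5) holds. Constants may depend on $T$.

### 5.1 Boundary pulses

**Lemma 6.** *There are $\ell_0,c_0,C>0$ with the following property. Suppose that*
$$0<\ell\le\ell_0,\qquad\ell^n\le\mu\le\ell,\qquad y\ge1,\qquad y^{k_0-1}\ell^2\le1.$$
*Then there is a smooth $d\ge0$, supported in $T-5\ell^2<t<T-\ell^2$, such that*
$$\|d\|_{p,q}\le C\big(\psi(y)+y/\ell\big)\ell^{1-\theta}\mu^{1/q},\tag{16}$$
*and every input $\tilde d\ge d$ produces a solution with $|\{u(\cdot,T)\ge c_0y\}|\ge c_0\mu$.*

**Proof.** Choose $\ell_0\le1$ so that $5\ell_0^2<T$ and $\Omega$ has interior and exterior tangent balls of radius $4\ell_0$ at every boundary point. Since $1\le\mu\ell^{-n}\le\ell^{1-n}$, we can choose points $x_1,\dots,x_N\in\partial\Omega$ at mutual distances at least $10\ell$, with $N$ comparable to $\mu\ell^{-n}$.

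For $t_0:=T-4\ell^2\le t\le T$, put
$$z_k(t)=x_k+\Big(\frac{T-t}\ell-3\ell\Big)\nu(x_k),\qquad\rho_k=1-\frac{|x-z_k(t)|^2}{\ell^2},$$
$$\underline u=ye^{-K(t-t_0)/\ell^2}\sum_k(\rho_k)_+^3.$$
The balls $\{\rho_k>0\}$ are disjoint. They lie outside $\Omega$ at $t=t_0$, and inside $\Omega$ for $t\ge T-2\ell^2$.

By (5), $c\underline u+h(x,t,\underline u)\le C\ell^{-2}\underline u$. In each ball, $|\nabla\rho_k|^2=4(1-\rho_k)\ell^{-2}$ and $|\partial_t\rho_k|\le2\ell^{-2}$. Consequently,
$$L_t[\underline u]+h(x,t,\underline u)\le\frac y{\ell^2}e^{-K(t-t_0)/\ell^2}\big(-K\rho_k^3+C_2\rho_k^2-24\underline a\rho_k\big),$$
with $C_2$ independent of $K,y,\ell$. The right side is nonpositive if we fix $K\ge C_2^2/(96\underline a)$.

On the boundary, $\partial_\nu\underline u+\psi(\underline u)$ is at most $6y/\ell+\psi(y)$, and it vanishes outside $\bigcup_kB(x_k,4\ell)\times[t_0,T-2\ell^2]$. Let $d$ be $6y/\ell+\psi(y)$ times a smooth cutoff with values in $[0,1]$, equal to one on this set and supported in $\bigcup_kB(x_k,5\ell)\times(T-5\ell^2,T-\ell^2)$. Its spatial support in $\partial\Omega$ has measure at most $C\mu/\ell$, which gives (16).

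If $\tilde d\ge d$, then $u\ge0$, and comparison on $[t_0,T]$ gives $u\ge\underline u$. In particular, $u(\cdot,T)\ge(3/4)^3e^{-4K}y$ on the $N$ balls $B(z_k(T),\ell/2)$. ∎

### 5.2 Proof of Theorem 1(iii)

Replacing $u$ by $-u$ if necessary, we may assume that (3) fails with $\psi$ in place of $\psi_*$. Put $y_j=2^j$, and now write $w_j=y_j^m/\psi(y_j)$, so that $(w_j)\notin l^\sigma$. Fix $\Lambda\ge1$. We construct inputs of arbitrarily small norm with $\|u(T)\|_r^r\ge c_1\Lambda$, where $c_1>0$ does not depend on $\Lambda$.

We use pulses with $y=y_j$, $\mu=\mu_j=e_jy_j^{-r}$ and $\ell=\ell_j\in[\mu_j,\mu_j^{1/n}]$, where $0<e_j\le\Lambda$. Since $k_0<1+2r/n$, Lemma 6 applies for all large $j$. Write
$$M_j=\big(\psi(y_j)+y_j/\ell_j\big)\ell_j^{1-\theta}\mu_j^{1/q}.$$
When $\ell_j=\mu_j^{1/n}$, the second summand is
$$y_j\ell_j^{-\theta}\mu_j^{1/q}=e_j^{1/r}\ell_j^{\kappa-1-n/r}.\tag{17}$$

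*Step 1: $\sigma=\infty$.* This is case B with $p\le q<r$. Since $(p,q)\notin\mathcal N$, we have $\kappa>1+n/r$. Along a subsequence, $w_j\to\infty$. Take
$$e_j=\Lambda,\qquad\ell_j=\min\{w_jy_j^{1-m},\ \mu_j^{1/n}\}.$$
As $m\le1+r$, we have $\mu_j\le\ell_j$ for large $j$ in the subsequence. Also $\psi(y_j)\le y_j/\ell_j$. Thus
$$M_j\le2\max\{w_j^{-\theta}\Lambda^{1/q},\ \Lambda^{1/r}\ell_j^{\kappa-1-n/r}\}\to0.$$
Each of these pulses alone gives $\|u(T)\|_r^r\ge c_0^{r+1}\Lambda$.

*Step 2: choice of the pulses when $\sigma<\infty$.* Put $\xi_j=\min\{1,w_j\}$. Then $\sum_j\xi_j^\sigma=\infty$ and $\psi(y_j)\le y_j^m/\xi_j$. For $\varepsilon\in(0,1)$, take $e_j=\varepsilon\xi_j^\sigma$. We choose $\ell_j$ so that
$$M_j\le C\big(\varepsilon^\eta e_j^{1/p}+2^{-\eta j}\big),\tag{18}$$
with $C,\eta>0$ independent of $\varepsilon$ and $j$.

- In case A, take $\ell_j=\mu_j$. The first summand of $M_j$ is at most $\xi_j^{-1}e_j^{m/r}=\varepsilon^{1/\sigma}e_j^{1/p}$. The second is $y_j\mu_j^{2/p-1}\le y_j^{1+r-m}$, and $m>1+r$.
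- If $p\ge2q$, take $\ell_j=\mu_j^{1/n}$. The first summand is again at most $\xi_j^{-1}e_j^{m/r}=\varepsilon^{1/\sigma}e_j^{1/p}$. The second is (17). If $\kappa>1+n/r$, it decays geometrically, since $\ell_j\le2^{-jr/n}$. If $\kappa=1+n/r$, then $p>r$, and it is at most $\varepsilon^{1/r-1/p}e_j^{1/p}$.
- In case B with $q<p<2q$, take $\ell_j=\min\{\xi_jy_j^{1-m},\mu_j^{1/n}\}$. Then $\mu_j\le\ell_j$, because $\sigma\ge1$ and $m\le1+r$. Also $M_j\le2y_j\ell_j^{-\theta}\mu_j^{1/q}$. If the minimum is its first term, this bound equals $2\xi_j^{-\theta}e_j^{1/q}=2\varepsilon^{\theta/\sigma}e_j^{1/p}$. Otherwise it is twice (17), which has just been estimated.

*Step 3: separation in time.* For fixed $\varepsilon$, each $\ell_j$ is given by one of at most two formulas of the form
$$\ell_j=c(\varepsilon)\,\xi_j^{k_1}2^{-k_2j},\qquad k_1,k_2>0.$$
Restrict to a set of indices on which one formula applies and $\sum e_j=\infty$. Group these indices according to the interval $(2^{-i-1},2^{-i}]$ containing $\ell_j$. Within a group, $e_j$ is comparable to a fixed multiple of $2^{j\sigma k_2/k_1}$. Since $e_j\le1$, the group is finite, and its sum is at most a constant times its last term. The constant is the same for all groups.

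Keep only the last index of each group. The series $\sum e_j$ still diverges, and each time belongs to at most three of the intervals $(T-5\ell_j^2,T-\ell_j^2)$.

*Step 4: superposition.* Given a large $j_0$, choose a finite set $J\subset[j_0,\infty)$ of remaining indices with $\Lambda\le\sum_Je_j\le\Lambda+1$. Let $d$ be the sum of the corresponding pulses. By (16), (18) and the bounded overlap,
$$\|d\|_{p,q}\le C\|(M_j)_{j\in J}\|_{l^p}\le C\big(\varepsilon^\eta(\Lambda+1)^{1/p}+2^{-\eta j_0}\big).$$
This is arbitrarily small for small $\varepsilon$ and large $j_0$.

On the other hand, $d$ dominates each pulse, so Lemma 6 gives
$$\|u(T)\|_r^r\ge\sum_{j\in J}\int_{c_0y_j/2}^{c_0y_j}rs^{r-1}|\{u(T)>s\}|\,ds\ge c_1\sum_{j\in J}y_j^r\mu_j\ge c_1\Lambda.$$
Since $\Lambda$ is arbitrary, the proof is complete. ∎

### 5.3 Proof of Corollary 2

Here $w$ is comparable to the monotone function $s^{m-k}$. Thus (3) holds exactly when $k>m$, or when $k=m$ and $\sigma=\infty$. Theorem 1 gives the stated characterization of ISS.

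For the convex hull, consider points of $[0,1]^2\setminus P_N$.

- If $k\le1+r/n$, then $P_D\subset P_N$, and $m>k$ at all these points.
- If $k\ge1+r$, then $P_N\subset P_D$, and $P_D$ meets the unit square in $\{2/p\le k/r\}$. By (2) and the formula in case A, this inequality is equivalent to $m\le k$.
- Otherwise, the convex hull has an edge joining the vertex $(\frac{r+1}{2r},\frac1r)$ of $P_N$ to the vertex $(\frac k{2r},\frac kr)$ of $P_D$. It is described by
$$\frac2p\le1+\frac1r,\qquad\frac rq\le1+(k-1)\theta,\qquad\kappa\le\frac{kn}r.$$
By (2), and since $m>1+r$ in case A, these inequalities are again equivalent to $m\le k$.

In each case, $m<k$ at those points that are interior to the hull. Since the points $(1/p,1/q)$ with $(p,q)\in\mathcal N$ are dense in $P_N\cap[0,1]^2$, taking closures finishes the proof. ∎

## 6 Illustrative Examples

Let $r=2$, and take the equation used as an example in [3]:
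$$u_t-\operatorname{div}(a\nabla u)+cu+u\ln(1+u^2)=f.$$
Condition (5) holds in every dimension.

(i) *The cubic law of [3].* Let $\psi(u)=u+u^3$ and $n\ge2$. The system is $(p,q)$-ISS in $L^2$ if and only if
$$p>4/3,\qquad\text{or}\qquad p=4/3\ \text{ and }\ q\ge4/3.$$
In particular, $q=1$ is allowed in every dimension. With the linear law $\psi(u)=u$ and $q=1$, ISS requires $p>4$ when $n=3$, and it fails for every $p$ when $n\ge4$.

(ii) *Radiation laws.* Let $\psi(u)=|u|^3u\ln^\alpha(e+u^2)$ with $\alpha\ge0$. ISS holds for all $p>1$ and $q\ge1$. For $p=1$, it holds if and only if $\alpha>1$, and the boundary term in (4) is then $C\|d\|_{1,q}^{1/4}$. Under the Stefan–Boltzmann law, $\alpha=0$, an arbitrarily small total heat input can produce an arbitrarily large $L^2$ norm.

(iii) *Exponents outside both scaling regions.* Let $n=3$, $\psi(u)=u\sqrt{1+u^2}$ and $p=q$. Membership in $P_N$ requires $p\ge8/5$, and membership in $P_D$ requires $p\ge2$. The Robin system is ISS if and only if $p\ge3/2$.

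## 7 Concluding Remarks

Outside the linear region $\mathcal N$, and under the assumptions of Theorem 1, the growth condition (3) separates two behaviours. When it holds, the system is exponentially ISS with a power gain. When it fails, arbitrarily small smooth disturbances produce arbitrarily large states at any prescribed time.

Two cases remain open. On the line $p=2q$, sufficiency of (3) has been proved only when $w$ is comparable to a monotone function. If $h$ violates (5), the ISS estimates still hold, but we have not proved that the growth condition is necessary.

## Appendix: Gaussian Upper Bound

We use the following special case of the bounds in [13] for non-autonomous operators with bounded measurable coefficients.

**Theorem 7** (Daners [13]). *The operator $U(t,s)$ has a nonnegative kernel. For $0<t-s\le1$, this kernel is at most $C_0G_{t-s}(x-y)$, where*
$$G_\tau(x)=\tau^{-n/2}\exp\big(-|x|^2/(C_0\tau)\big)$$
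*and $C_0$ depends only on $\Omega,\underline a,\overline a,\overline b$.*

No upper bound on $c$ is needed, because the kernel is dominated by the one for $c=0$.

To obtain (9), replace the boundary input $g$ by the in-domain source $\varepsilon^{-1}1_{\{\delta<\varepsilon\}}(ag)(\bar x,t)$, where $\bar x$ is the boundary point nearest to $x$. As $\varepsilon\to0$, these sources converge in $L^2(0,T;(H^1)')$ to the functional $\zeta\mapsto\int_{\partial\Omega}ag\zeta\,dS$. The corresponding solutions therefore converge to $V_0[g]$ in $C([0,T];L^2)\cap L^2(0,T;H^1)$. Duhamel's formula, Theorem 7 and dominated convergence give (9). For bounded $g$, the right side of (9) is continuous in $x\in\overline\Omega$, so the inequality also holds for boundary traces.
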